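\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\tV}{\tilde{V}}
\newcommand{\tF}{\tilde{F}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\htau}{\hat{\tau}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Noise-Agnostic Conformal Classification:\\ The Exact Range of the Coverage Inflation Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction sets calibrated on noisy labels are generally expected to be conservative for the true labels. We determine how far this is justified when the classifier has learned the noisy labels and the transition matrix is unknown, symmetric and positive semidefinite. This class contains every symmetric mechanism that preserves each label at least half of the time, and also arbitrarily strong noise. We characterize all possible pairs of clean and noisy score distributions through the arithmetic and harmonic means of one random variable. The classical score turns out to be unsafe: its coverage can tend to zero. Dividing an independent variable $Z$ by the predicted probability gives a score with finite-sample coverage throughout the class if and only if both $Z$ and $1/Z$ have non-increasing densities. A method based on this score has minimax-optimal set size, with a constant that is sharp at small miscoverage levels. A second implementation works with any black-box classifier. Neither requires clean labels or a bound on the noise level. For doubly stochastic noise without symmetry, a suitable $Z$ exists exactly when the largest permitted flip probability is below $1/e$.
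\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A conformal prediction set \citep{vovk2005} calibrated on noisy labels is guaranteed to cover the next noisy label, while its user cares about the true one. \citet{bortolotti2025} measure the difference by the \emph{marginal coverage inflation factor} $\Delta$, and they correct for it when the label transition matrix $T$ is known. When $T$ is unknown, or known only in part, much depends on the sign of $\Delta$. A positive sign makes it safe to ignore the noise. It also underlies the optimistic calibration rule of those authors, and the view that underestimating the noise is a harmless mistake.

In their framework the classifier is trained on noisy labels too. Its target is not the vector $\pi$ of true class probabilities but $\tpi=T\pi$, so the same matrix acts on the labels and on the scores. This suggests a basic question. \emph{If the classifier learns exactly what it is trained to learn, what can the inflation factor be, and which scores keep it non-negative?} We answer both parts for positive semidefinite transition matrices, and then remove the assumption on the classifier from the resulting method.

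\subsection{Main Contributions and Related Work}

Our main result describes the probabilities $V$ and $\tV$ that $\tpi$ assigns to the true and the noisy label. There is always a positive random variable $U$ such that $\tV$ is a conditional harmonic mean of $U$ and $V$ is at least a conditional arithmetic mean of $U$. Up to scale, and with many classes, nothing else constrains the two distributions (Theorem~\ref{thm:main}). This has four consequences.
\begin{enumerate}
\item[(i)] The miscoverage of the classical prediction sets obeys a sharp bound that involves only noisy quantities. Their coverage can tend to zero (Theorem~\ref{thm:classical}).
\item[(ii)] The randomized score $Z/\tpi$ is always conservative if and only if $Z$ and $1/Z$ have non-increasing densities (Theorem~\ref{thm:jitter}). For example, it suffices to add a standard logistic variable to $-\log\tpi$.
\item[(iii)] Clean coverage $1-\alpha$ can be achieved with sets whose large-sample size is at most $1+\alpha^2/[16\beta(\alpha-\beta)]$ times that of the smallest sets with noisy coverage $1-\beta$. For $3\alpha/4\le\beta<\alpha$, no method improves this factor by more than an additive $\mathcal{O}(\alpha)$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
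\item[(iv)] After a recalibration step on noisy data, finite-sample coverage holds for an arbitrary classifier (Theorem~\ref{thm:blackbox}).
\end{enumerate}
We also treat underestimated transition matrices (Corollary~\ref{cor:under}) and asymmetric noise (Theorem~\ref{thm:asym}).

The closest work is that of \citet{einbinder2024}. They prove that standard conformal classification is conservative if the model ranks the labels as $\tpi$ does and the noise moves the class probabilities towards uniformity without changing their order. They also observe that an oracle model can fail otherwise. We allow the noise to reorder the classes. \citet{sesia2025} and \citet{bortolotti2025} obtain conservativeness from dominance conditions on the score distributions within each true class. Those conditions involve the unobserved labels, and the marginal one fails if the model ranks a rare class below a frequent one on the rare class's own examples. \citet{leclerc2026} prove conservativeness for two classes with symmetric, feature-dependent flips of probability below $1/2$, assuming a correctly ranking model. Our noise class extends theirs to any number of labels, where the unmodified method fails.

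A second line of work corrects for the noise using a known or estimated transition matrix \citep{sesia2025,clarkson2024,penso2025,bortolotti2025}. Worst-case corrections \citep{barber2023,einbinder2024} require instead a bound on the amount of noise. Our main methods use neither. In exchange, they guarantee coverage only from below.

We borrow several mathematical ideas. The case $\phi(u)=1/u$, $g\equiv1$ of Corollary~\ref{cor:master} is equivalent to a spectral radius inequality of \citet{friedland1975}. Our construction of $U$ uses the Perron vector argument behind the converse of Schur's test \citep[see][]{gagliardo1965}. Proposition~\ref{prop:M} is an elementary relative of the maximum principle for inverse $M$-matrices \citep{dellacherie2014}. The recalibration step uses the upper probabilities of a Venn predictor \citep{vovk2005}. All proofs are in Appendix~\ref{app:proofs}.

\section{Methods}

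\subsection{Problem Statement and Notation}

The calibration and test points are i.i.d.\ copies of $(X,Y,\tY)$, where $X$ denotes the features, $Y\in[K]$ is the true label, and $\tY\in[K]$ is its noisy version. True labels are never observed. Write
\[
\pi(x,k)=\P[Y=k\mid X=x],\qquad T_{kl}(x)=\P[\tY=k\mid X=x,Y=l],
\]
so that $\tpi(x,\cdot)=T(x)\pi(x,\cdot)$ is the conditional distribution of $\tY$. For a test point $(X,Y)$ we seek a small set $\hat C(X)$ with $\P[Y\in\hat C(X)]\ge1-\alpha$. We call a distribution \emph{featureless} if $X$ is constant.

\begin{assumption}\label{ass:psd}
For every $x$, the matrix $T(x)$ is symmetric and positive semidefinite.
\end{assumption}

The matrix is otherwise unknown. It may be singular and may vary with $x$, and the class frequencies are arbitrary. By Gershgorin's theorem, Assumption~\ref{ass:psd} holds if $T(x)$ is symmetric with diagonal entries at least $1/2$. It holds at every noise level for the randomized response, block and two-level models of \citet{bortolotti2025}, which are mixtures of orthogonal projections.

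Another example is an annotator who receives an impression $j$ of the true label $l$ with probability $Q_{jl}$, and then reports label $k$ with probability proportional to $Q_{jk}$. For any such $Q$,
\begin{equation}\label{eq:annotator}
T=Q^\top\operatorname{diag}(r)^{-1}Q,\qquad r_j=\sum_kQ_{jk},
\end{equation}
satisfies the assumption. Impressions with $r_j=0$ are omitted.

\begin{assumption}\label{ass:model}
The classification model is $\hat\pi=\tpi$.
\end{assumption}

If $T$ does not depend on $x$, it is enough that the model be calibrated for the noisy labels, meaning that $\P[\tY=k\mid\hat\pi(X,\cdot)]=\hat\pi(X,k)$. Both assumptions then hold with the model output in the role of $X$. Section~\ref{sec:blackbox} dispenses with Assumption~\ref{ass:model}.

\subsection{Relevant Technical Background}

Let $s(x,k)$ be a non-conformity score, possibly randomized independently for each observation. The standard method takes $\htau$ to be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest of $s(X_1,\tY_1),\dots,s(X_n,\tY_n),\infty$, and returns $\{k:s(X,k)\le\htau\}$. Let $F$ and $\tF$ be the distribution functions of $s(X,Y)$ and $s(X,\tY)$. The inflation factor is $\Delta=F-\tF$. Exchangeability gives $\E[\tF(\htau)]\ge1-\alpha$, so the clean coverage satisfies
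\begin{equation}\label{eq:standard}
\E[F(\htau)]\ge1-\alpha+\E[\Delta(\htau)],
\end{equation}
as in Theorem~1 of \citet{bortolotti2025}. We refer to $s(x,k)=1-\hat\pi(x,k)$ as the \emph{classical score}.

\subsection{The Range of the Marginal Coverage Inflation Factor}

For a score that depends on $(x,k)$ through $\tpi(x,k)$, the function $\Delta$ is determined by the laws of
\[
V:=\tpi(X,Y),\qquad \tV:=\tpi(X,\tY).
\]
The next theorem identifies which pairs of laws can occur.

\begin{theorem}\label{thm:main}
(a) Under Assumption~\ref{ass:psd}, $V$ and $\tV$ are almost surely positive, and there is a positive random variable $U$, a function of $(X,Y,\tY)$, such that
\[
\E[U\mid X,Y]\le V,\qquad \E[1/U\mid X,\tY]=1/\tV .
\]
(b) Conversely, let $V_0,U_0,\tV_0$ be positive random variables with finitely many values such that
\begin{equation}\label{eq:triple}
\E[U_0\mid V_0]\le V_0,\qquad \E[1/U_0\mid\tV_0]=1/\tV_0 .
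\end{equation}
There are featureless distributions satisfying Assumption~\ref{ass:psd}, indexed by $N$ and with $\mathcal{O}(N)$ classes, such that $NV\to V_0$ and $N\tV\to\tV_0$ in distribution as $N\to\infty$.
\end{theorem}

Part (a) comes from a bound on the ratios $\nu=\pi/\tpi$. These are the weights that weighted conformal prediction would need, and \citet{bortolotti2025} explain that they cannot be computed. They nevertheless always satisfy $\|T\operatorname{diag}(\sqrt{\nu})\|\le1$ in operator norm, with $0/0=0$. Two applications of Jensen's inequality turn part (a) into the following tool.

\begin{corollary}\label{cor:master}
Let $\phi,g:(0,\infty)\to\mathbb{R}$, where $\phi$ is convex and non-increasing, $g$ is concave, and $u\phi(u)\le g(u)$ for all $u$. Under Assumption~\ref{ass:psd},
\[
\E[\phi(V)\mid X]\le\E[g(\tV)/\tV\mid X].
\]
\end{corollary}

\subsection{Worst-Case Coverage of the Classical Prediction Sets}

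We first record when the classical score is safe.

\begin{proposition}\label{prop:M}
Let $T$ be a symmetric transition matrix with inverse $W$. Under Assumption~\ref{ass:model}, the classical score has $\Delta\ge0$ for every distribution with transition matrix $T$ if and only if $W_{kl}\le0$ for all $k\ne l$.
\end{proposition}

The three contamination models of \citet{bortolotti2025} satisfy this condition, but confusion between neighboring grades of an ordinal scale need not. For example, take
\[
T=\frac15\begin{pmatrix}4&1&0\\1&3&1\\0&1&4\end{pmatrix},\qquad
\pi=(0.88,\,0,\,0.12),\qquad \tpi=(0.704,\,0.2,\,0.096).
\]
At $\alpha=0.1$ the classical set converges to $\{1,2\}$, whose coverage is $88\%$. To describe the worst case, define for $\lambda>0$
\[
m(\lambda):=\E\left[\frac{\min\{\tV,\lambda\}}{\tV}\right],\qquad
t(\lambda):=\frac{1}{m(\lambda)}\,\E\left[\frac{\min\{\tV,\lambda\}^2}{\tV}\right].
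\]

\begin{theorem}\label{thm:classical}
(a) Under Assumption~\ref{ass:psd}, the set $\{k:\tpi(X,k)>t(\lambda)\}$ misses $Y$ with probability at most $m(\lambda)$.

(b) This bound is sharp for every noisy score distribution. Fix a finitely supported law for $\tV_0$ and compute $m,t$ from it. For any $m'<m(\lambda)$ and $t'>t(\lambda)$, some triple satisfying \eqref{eq:triple} has this law of $\tV_0$ and $\P[V_0<t']>m'$.

(c) For every $\alpha\in(0,1)$ there is a distribution satisfying Assumptions~\ref{ass:psd} and~\ref{ass:model} under which the coverage of the standard method with the classical score tends to zero as $n\to\infty$.
\end{theorem}

\subsection{Jittered Prediction Sets with Marginal Coverage}

A \emph{jitter} is a random variable $Z\in(0,\infty)$ with a continuous survival function $\phi(u)=\P[Z>u]$. Each observation receives an independent copy, shared by all $K$ labels, and is scored by
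\begin{equation}\label{eq:score}
s(x,k)=Z/\hat\pi(x,k).
\end{equation}
The prediction sets still consist of the top-ranked labels. Under Assumption~\ref{ass:model}, the inflation factor is $\Delta(\tau)=\E[\phi(\tau\tV)]-\E[\phi(\tau V)]$.

\begin{theorem}\label{thm:jitter}
Fix $\alpha\in(0,1)$ and a jitter $Z$, and suppose Assumption~\ref{ass:model} holds. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The standard method with the score \eqref{eq:score} has clean coverage at least $1-\alpha$, for all $n$, all $K$, and all distributions satisfying Assumption~\ref{ass:psd}.
\item[(ii)] $\Delta\ge0$ for all $K$ and all distributions satisfying Assumption~\ref{ass:psd}.
\item[(iii)] $\phi(u)$ is convex and $u\phi(u)$ is concave.
\item[(iv)] Both $Z$ and $1/Z$ have non-increasing densities on $(0,\infty)$.
\end{enumerate}
For such a jitter, a symmetric transition matrix gives $\Delta\ge0$ for every $\pi$ only if it is positive semidefinite.
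\end{theorem}

Small tie-breaking perturbations do not satisfy (iv), nor does Gaussian noise added to $\log\hat\pi$. The ratio of two independent standard exponential variables does, and its logarithm is standard logistic. So does the ratio of two independent uniform variables on $[0,1]$, whose survival function is
\[
\phi_\star(u)=\begin{cases}1-u/2,&0\le u\le1,\\ 1/(2u),&u\ge1.\end{cases}
\]
Algorithm~\ref{alg:main} uses this jitter with one tuning parameter $\beta\le\alpha$. For $\beta=\alpha$ it has the same law as the standard method with the score \eqref{eq:score}. For $\beta<\alpha$ it calibrates at the stricter level and uses the remaining budget to discard unlikely labels.

\begin{algorithm}[!htb]
\DontPrintSemicolon
\KwIn{Noisy data $\{(X_i,\tY_i)\}_{i=1}^n$, model $\hat\pi$, levels $0<\beta\le\alpha$, test features $X$.}
Draw $Z_1,\dots,Z_n$ with survival function $\phi_\star$ and $\xi\sim\mathrm{Unif}(0,1)$, all independently.\;
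Let $\htau$ be the $\lceil(n+1)(1-\beta)\rceil$-th smallest of the scores $Z_i/\hat\pi(X_i,\tY_i)$. If this rank exceeds $n$, return $[K]$.\;
\KwOut{$\hat C(X)=\{k:(\alpha/\beta)\,\phi_\star(\htau\,\hat\pi(X,k))\le\xi\}$.}
\caption{Noise-agnostic classification with marginal coverage}\label{alg:main}
\end{algorithm}

\section{Theoretical Bounds on the Size of the Prediction Sets}

Coverage alone could be obtained by returning $[K]$ with probability $1-\alpha$, so the size of the sets matters. As a benchmark, let $\Lambda(\beta)$ be the smallest expected size of a randomized set that covers the noisy label with probability at least $1-\beta$:
\[
\Lambda(\beta):=\inf\Big\{\E\sum_kc(X,k)\;:\;0\le c\le1,\ \ \E\sum_k\tpi(X,k)\,[1-c(X,k)]\le\beta\Big\}.
\]
The data are always compatible with $T=I$, so every valid method has expected size at least $\Lambda(\alpha)$. For $\beta<\alpha$, define
\[
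\kappa:=1+\frac{\alpha^2}{16\,\beta(\alpha-\beta)}.
\]

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:psd} and~\ref{ass:model}, Algorithm~\ref{alg:main} satisfies $\P[Y\in\hat C(X)]\ge1-\alpha$. If $\beta<\alpha$ and $j:=\lfloor\beta(n+1)\rfloor\ge1$, then
\[
\E|\hat C(X)|\le\kappa\,\E[\Lambda(B)],\qquad B\sim\mathrm{Beta}(j,\,n+1-j).
\]
The right-hand side tends to $\kappa\Lambda(\beta)$ as $n\to\infty$.
\end{theorem}

The choice $\beta=3\alpha/4$ gives $\kappa=4/3$. As an illustration, let $\alpha=0.1$ and suppose the user knows only that $T$ is symmetric with diagonal entries at least $1/2$. The worst-case remedy is to calibrate at level $\alpha/2$, since a true label outside the set is reported unchanged at least half of the time. Suppose that in fact $Y$ is a function of $X$, that $6\%$ of the labels are replaced uniformly at random, and that $K\ge6$. That remedy then needs at least $\Lambda(0.05)=K/6$ labels on average. In large samples Algorithm~\ref{alg:main} needs at most $4/3$, because $\Lambda(0.075)\le1$.

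The factor $\kappa$ is essentially the best possible among all methods.

\begin{theorem}\label{thm:lower}
Let $\alpha\le1/2$, $3\alpha/4\le\beta<\alpha$ and $\eta>0$. There is a featureless distribution satisfying Assumption~\ref{ass:psd} with the following property. Consider any randomized method that is given $\tpi$ and any number of noisy observations, and that has coverage at least $1-\alpha$ whenever Assumption~\ref{ass:psd} holds. Under this distribution,
\[
\E|\hat C|\ge\Big(\kappa-\frac{\alpha}{1-\beta}-\eta\Big)\Lambda(\beta).
\]
\end{theorem}

Since $\kappa$ depends only on $\beta/\alpha$, the two constants agree in the limit $\alpha\to0$ with this ratio fixed. Letting $\beta\uparrow\alpha$ shows that no valid method stays within a constant factor of $\Lambda(\alpha)$. A stricter benchmark level is therefore unavoidable.

\section{Implementation for Black-Box Classifiers}\label{sec:blackbox}

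Now let the classifier be arbitrary. We use it to define a fixed map $G$ from features to finitely many cells, for example the top-ranked label together with a bin for its predicted probability. The noisy class probabilities are then re-estimated in each cell.

Estimation error could be dangerous here, because a class that is rare among the noisy labels may be common among the true ones. However, averaging the exclusion probability over the sampling error produces another function satisfying condition (iii) of Theorem~\ref{thm:jitter}. The inequality between clean and noisy coverage thus holds exactly on average, however few observations a cell contains. Only the choice of the threshold needs a correction.

\begin{algorithm}[!htb]
\DontPrintSemicolon
\KwIn{Independent noisy samples of sizes $n$ and $n-1$, cell map $G$, levels $n^{-1/2}<\beta\le\alpha$, test features $X$.}
Let $n_{jk}$ and $n'_{jk}$ count the points with cell $j$ and noisy label $k$ in the two samples. Put $n_j=\sum_kn_{jk}$ and $n'_j=\sum_kn'_{jk}$.\;
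Define $\hat R(\tau)=\frac1n\sum_{j:\,n_j>0}\sum_kn_{jk}\,\phi_\star(\tau n_{jk}/n_j)$, and solve $\hat R(\htau)=\beta-n^{-1/2}$.\;
Define $\bar\pi(x,k)=(n'_{jk}+1)/(n'_j+1)$, where $j=G(x)$, and draw $\xi\sim\mathrm{Unif}(0,1)$.\;
\KwOut{$\hat C(X)=\{k:(\alpha/\beta)\,\phi_\star(\htau\,\bar\pi(X,k))\le\xi\}$.}
\caption{Noise-agnostic classification with a black-box model}\label{alg:blackbox}
\end{algorithm}

\begin{theorem}\label{thm:blackbox}
Suppose Assumption~\ref{ass:psd} holds and $T(x)$ is constant on each cell, as is the case if $\tY$ is independent of $X$ given $Y$. Then Algorithm~\ref{alg:blackbox} satisfies $\P[Y\in\hat C(X)]\ge1-\alpha$. If $\beta<\alpha$, then also
\[
\limsup_{n\to\infty}\E|\hat C(X)|\le\kappa\Lambda_G(\beta),
\]
where $\Lambda_G$ is the benchmark computed with $G(X)$ as the feature.
\end{theorem}

The correction $n^{-1/2}$ does not depend on the number of classes or cells, on the class frequencies, or on the conditioning of $T$.

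\section{Extensions to Other Contamination Models}

\subsection{An Underestimated Transition Matrix}

Suppose a known invertible transition matrix $T_0$, not necessarily symmetric, accounts for only part of the noise:
\begin{equation}\label{eq:factor}
T(x)=T_0\,S(x),\qquad S(x)\text{ an unknown symmetric positive semidefinite transition matrix}.
\end{equation}
For instance, $S(x)$ may describe human annotation and $T_0$ a privacy mechanism applied afterwards. Run with $T_0$, the adaptive method of \citet{bortolotti2025} computes
\[
\hat F_0(\tau)=\frac1n\sum_{i=1}^n\sum_{k=1}^K(T_0^{-1})_{k\tY_i}\,\mathbb{I}[s(X_i,k)\le\tau].
\]
Its threshold is the smallest calibration score at which $\hat F_0\ge1-\alpha+\delta$, and it returns $[K]$ if there is none. Its ideal correction is $\delta^*=\E\sup_\tau\{\hat F_0(\tau)-\E\hat F_0(\tau)\}$.

\begin{corollary}\label{cor:under}
Assume \eqref{eq:factor}, let $Z$ satisfy the conditions of Theorem~\ref{thm:jitter}, and use the score $s(x,k)=Z/(T_0^{-1}\tpi(x,\cdot))_k$. If $\delta^*\le\delta\le\alpha$, the adaptive method run with $T_0$ has clean coverage at least $1-\alpha$.
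\end{corollary}

Without the jitter this conclusion fails already for $T_0=I$, by the example in Theorem~\ref{thm:classical}(c).

\subsection{Asymmetric Contamination}

Let $\mathcal{T}_\epsilon$ be the class of doubly stochastic matrices, of any dimension, with all diagonal entries at least $1-\epsilon$. Without symmetry there is a critical noise level.

\begin{theorem}\label{thm:asym}
Fix $\alpha,\epsilon\in(0,1)$ and suppose Assumption~\ref{ass:model} holds. A jitter for which the standard method has clean coverage at least $1-\alpha$, for all $n$ and all distributions with $T(x)\in\mathcal{T}_\epsilon$, exists if and only if $\epsilon<1/e$. In that case one may take $\phi(u)=(1+u)^{-\theta}$, for any $\theta\in(0,1)$ with $(1-\theta)^{1/\theta}\ge\epsilon$.
\end{theorem}

\section{Discussion}

For a classifier that has learned the noisy labels, conservativeness depends on the score as well as on the noise. Within symmetric noise, the classical score is safe for inverse $M$-matrices, whereas suitably jittered scores are safe for all positive semidefinite matrices.

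The results have limitations. The guarantees are one-sided, and removing over-coverage still requires information about $T$. Algorithm~\ref{alg:blackbox} sees the features only through their cells. The extremal distributions use many classes, and some of them involve a label that is rarely reported correctly. When a small bound $\epsilon$ on the flip probability is known, calibrating any score at level $\alpha(1-\epsilon)$ is valid and may give smaller sets. Theorem~\ref{thm:asym} concerns jitters only and does not exclude such a change of level. We have not evaluated the methods on real data.

Natural next steps are to find the range of $\Delta$ for fixed $K$ or under a lower bound on the diagonal of $T$, and to close the additive gap between Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}

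\section{Mathematical Proofs}\label{app:proofs}

\subsection{Auxiliary Lemmas}

For $g:(0,\infty)\to\mathbb{R}$, put $g^*(w)=wg(1/w)$. This map is an order-preserving involution and sends affine functions to affine functions. Since concave functions are infima of affine ones, $g$ is concave if and only if $g^*$ is.

For the matrix in \eqref{eq:annotator} and any vector $p$, we will use the identity
\begin{equation}\label{eq:twostep}
(Tp)_k=\sum_jQ_{jk}w_j,\qquad w_j:=(Qp)_j/r_j .
\end{equation}

\begin{lemma}\label{lem:failure}
Let $\phi$ be the survival function of a jitter, $T$ a transition matrix, and $p\ge0$ a vector such that $v=Tp$ has positive entries. Suppose that
\[
D(T,p):=\sum_k(v_k-p_k)\,\phi(v_k)<0 .
\]
For every $\alpha\in(0,1)$ there is a featureless distribution, with transition matrix $T\oplus I$, under which the coverage of the standard method with the score $Z/\tpi$ converges to a limit below $1-\alpha$.
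\end{lemma}

\begin{proof}
The continuous function $c\mapsto c[\phi(c)-\alpha]$ takes both signs on $(0,\infty)$. For a large integer $L$ we can therefore find $c>0$ with
\[
\sum_kv_k[\phi(v_k)-\alpha]+Lc[\phi(c)-\alpha]=0 .
\]
Adjoin $L$ noiseless labels with $p_k=v_k=c$. This leaves $D(T,p)$ unchanged. Put $\tau=\sum_kp_k$ and $\pi=p/\tau$, so that $\tpi=v/\tau$. Then $\tF(\tau)=1-\alpha$ and $F(\tau)=1-\alpha+D(T,p)/\tau<1-\alpha$.

Since $\tF$ is continuous, $\tF(\htau)$ is a uniform order statistic for large $n$, and it tends to $1-\alpha$ in probability. The differences $\phi(\htau\tpi_k)-\phi(\tau\tpi_k)$ all have the same sign, so
\[
|F(\htau)-F(\tau)|\le\max_k(p_k/v_k)\,|\tF(\htau)-\tF(\tau)| .
\]
Hence $\E[F(\htau)]\to F(\tau)$.
\end{proof}

\begin{lemma}\label{lem:bernstein}
For $\tau>0$ and an integer $b\ge0$, define
\[
\Phi(u)=\E\,\phi_\star\Big(\tau\,\frac{1+\mathrm{Bin}(b,u)}{b+1}\Big),\qquad u\in[0,1].
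\]
Then $\Phi$ extends to a convex non-increasing function on $[0,\infty)$ such that $u\Phi(u)$ is concave.
\end{lemma}

\begin{proof}
Bernstein polynomials inherit monotonicity, convexity and concavity from the function they approximate \citep{lorentz1953}. For $b\ge1$, $\Phi$ is the Bernstein polynomial of degree $b$ of $y\mapsto\phi_\star(\tau(1+by)/(b+1))$, and for $b=0$ it is constant. So it is convex and non-increasing. From
\[
u\,\P[\mathrm{Bin}(b,u)=i-1]=\frac{i}{b+1}\,\P[\mathrm{Bin}(b+1,u)=i]
\]
we see that $u\Phi(u)$ is the Bernstein polynomial of degree $b+1$ of the concave function $y\mapsto y\phi_\star(\tau y)$. So it is concave on $[0,1]$.

For $u>1$ set $\Phi(u)=\Phi(1)+\Phi'(1)(u-1)$. The extension is convex, non-increasing and continuously differentiable. On $[1,\infty)$ we have $(u\Phi)''=2\Phi'(1)\le0$, so $u\Phi(u)$ is concave on the whole half-line.
\end{proof}

\subsection{The Range of the Inflation Factor}

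\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $x$ and write $T=T(x)$, $p=\pi(x,\cdot)$ and $v=Tp$. A positive semidefinite matrix with a zero diagonal entry has a zero column, so $T_{ll}>0$ for all $l$. Thus $\mathcal{L}=\{l:p_l>0\}$ is contained in $\mathcal{K}=\{k:v_k>0\}$, and $V,\tV>0$ almost surely. Note that $T_{kl}=0$ if $l\in\mathcal{L}$ and $k\notin\mathcal{K}$. Define
\[
A_{kl}=T_{kl}\sqrt{p_l/v_l},\qquad k\in\mathcal{K},\ l\in\mathcal{L}.
\]

We first show that $\|A\|\le1$. Given $z\in\mathbb{R}^{\mathcal{L}}$, put $a_l=z_l/\sqrt{p_lv_l}$ and $q_l=a_lp_l$ on $\mathcal{L}$, and $q_l=0$ elsewhere. The eigenvalues of $T$ lie in $[0,1]$, so $T^2\preceq T$. Using also $a_ka_l\le(a_k^2+a_l^2)/2$ and the symmetry of $T$,
\[
\|Az\|^2=\|Tq\|^2\le q^\top Tq=\sum_{k,l\in\mathcal{L}}T_{kl}p_kp_l\,a_ka_l\le\sum_{l\in\mathcal{L}}a_l^2p_lv_l=\|z\|^2 .
\]

The matrix $A^\top A$ is symmetric and entrywise non-negative. After a permutation it is a direct sum of irreducible blocks, each with spectral radius at most one. Let $z$ now be the concatenation of their unit Perron vectors. Then $z>0$ and $A^\top Az\le z$ entrywise. The vector $f=Az$ is positive, because no row of $A$ vanishes. On the event $\{Y=l,\tY=k\}$ define
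\[
U=\frac{f_k\sqrt{p_lv_l}}{z_l}.
\]
This is measurable in $x$, since $z$ is a continuous function of $A^\top A$ for each pattern of zero entries. Finally,
\begin{align*}
\E[U\mid X=x,Y=l]&=\sum_{k\in\mathcal{K}}T_{kl}\frac{f_k\sqrt{p_lv_l}}{z_l}=v_l\,\frac{(A^\top Az)_l}{z_l}\le v_l,\\
\E[1/U\mid X=x,\tY=k]&=\sum_{l\in\mathcal{L}}\frac{T_{kl}p_l}{v_k}\,\frac{z_l}{f_k\sqrt{p_lv_l}}=\frac{(Az)_k}{v_kf_k}=\frac1{v_k}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We construct an annotator as in \eqref{eq:annotator}, for large $N$. There is one impression for each value $u$ of $U_0$, and there are two kinds of labels.
\begin{itemize}
\item For each value $a$ of $V_0$ there is one \emph{carrier}, with weight $p_a=N\,\P[V_0=a]$. Put $\sigma_a=a-\E[U_0\mid V_0=a]\ge0$. With probability $\sigma_a/p_a$ the carrier produces an additional private impression, which no other label produces. Otherwise its impression is drawn from the law of $U_0$ given $V_0=a$.
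\item For each value $b$ of $\tV_0$ there are $\lceil N\,\P[\tV_0=b]/b\rceil$ \emph{decoys of type $b$}, with weight zero. Each produces impression $u$ with probability $(b/u)\,\P[U_0=u\mid\tV_0=b]$. These probabilities sum to one by \eqref{eq:triple}.
\end{itemize}
Let $\pi=p/N$, so that $N\tpi=Tp$. For a value $u$ of $U_0$,
\[
(Qp)_u=N\,\P[U_0=u]+\mathcal{O}(1),\qquad r_u=N\,\P[U_0=u]/u+\mathcal{O}(1),
\]
and hence $w_u\to u$. The private impression of carrier $a$, if present, has $w=p_a$. By \eqref{eq:twostep},
\begin{equation}\label{eq:limits}
N\tpi_k\to\sigma_a+\E[U_0\mid V_0=a]\ \text{ for carrier $a$},\qquad
N\tpi_k\to b\ \text{ for decoys of type $b$}.
\end{equation}
The first limit equals $a$, so $NV\to V_0$ in distribution. The decoys of type $b$ share a common value of $\tpi_k$, and their total noisy probability tends to $\P[\tV_0=b]$. So $N\tV\to\tV_0$ in distribution.

For later use, note that \eqref{eq:limits} holds uniformly when the $\sigma_a$ are allowed to range over a bounded subset of $[0,\infty)$.
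\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:master}]
Given $X$, all variables take finitely many values. By monotonicity and convexity,
\[
\phi(V)\le\phi(\E[U\mid X,Y])\le\E[\phi(U)\mid X,Y].
\]
Moreover $\phi(U)\le g^*(1/U)$, and concavity of $g^*$ gives
\[
\E[g^*(1/U)\mid X,\tY]\le g^*(1/\tV)=g(\tV)/\tV .
\]
Take expectations given $X$ and combine the three inequalities.
\end{proof}

\subsection{Worst-Case Coverage of the Classical Prediction Sets}

\begin{proof}[Proof of Proposition~\ref{prop:M}]
The matrix $W$ is symmetric with unit row sums. For $v=Tp$ and any $C\subseteq[K]$,
\[
\sum_{k\in C}(p_k-v_k)=\sum_{k\in C}\sum_lW_{kl}(v_l-v_k)=\sum_{k\in C,\ l\notin C}(-W_{kl})(v_k-v_l).
\]
If $C$ is a superlevel set of $v$ and the off-diagonal entries of $W$ are non-positive, this is non-negative. Averaging over $X$ gives $\Delta\ge0$.

Conversely, suppose $W_{kl}>0$ for some $k\ne l$. Choose $\theta>0$ with $\theta(W_{kk}-1)<W_{kl}$, and put $v=\one+\eta(\theta e_k-e_l)$. For small $\eta>0$ the vector $p=Wv$ is positive, and it has the same sum as $v$. The set $\{k\}$ is a superlevel set of $v$, and $p_k-v_k=\eta[\theta(W_{kk}-1)-W_{kl}]<0$. Normalizing $p$ gives a distribution for which $\Delta$ takes a negative value.
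\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
(a) Write $m=m(\lambda)$ and $t=t(\lambda)$, and note that $t\le\lambda$. Apply Corollary~\ref{cor:master} with
\[
\phi(u)=(2\lambda-u)_+,\qquad g(u)=2\lambda\min\{u,\lambda\}-\min\{u,\lambda\}^2 .
\]
This gives $(2\lambda-t)\,\P[V\le t]\le\E[\phi(V)]\le2\lambda m-tm$, so $\P[V\le t]\le m$.

(b) Take $H$ larger than $\lambda$ and all values of $\tV_0$. If $\tV_0\le\lambda$, put $U_0=\tV_0$. Otherwise let $U_0\in\{\lambda,H\}$, with
\[
\P[U_0=\lambda\mid\tV_0]=\frac{1/\tV_0-1/H}{1/\lambda-1/H}.
\]
Let $V_0$ be the conditional expectation of $U_0$ given the indicator of $\{U_0<H\}$. Then \eqref{eq:triple} holds. As $H\to\infty$, we have $\P[U_0<H]\to m(\lambda)$ and $\E[U_0\mid U_0<H]\to t(\lambda)$.

(c) Let $\tV_0=U_0$ equal $1$ with probability $\alpha/2$ and $2$ otherwise, and let $V_0=2-\alpha/2$. The construction in Theorem~\ref{thm:main}(b) then has a single carrier. For a fixed large $N$ we have $NV<2-\alpha/4$ surely, and $\P[N\tV\le2-\alpha/4]<\alpha$. The standard set is $\{k:\tpi_k\ge\hat t\,\}$, where $\hat t$ is the $\lfloor\alpha(n+1)\rfloor$-th smallest calibration value of $\tV$. By the law of large numbers $\P[N\hat t>2-\alpha/4]\to1$, and on this event the set misses $Y$.
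\end{proof}

\subsection{Coverage of the Jittered Prediction Sets}

\begin{proof}[Proof of Theorem~\ref{thm:jitter}]
Put $g(u)=u\phi(u)$. The distribution functions of $Z$ and $1/Z$ are $1-\phi$ and $g^*$. A law on $(0,\infty)$ has a non-increasing density exactly when its distribution function is concave there. Hence (iii) and (iv) are equivalent. Corollary~\ref{cor:master}, applied to $\phi(\tau u)$ and $u\phi(\tau u)$, shows that (iii) implies (ii). By \eqref{eq:standard}, (ii) implies (i).

Assume (i). Fix $u_1,u_2>0$ and $p_0\ge0$, and put $\bar u=(u_1+u_2)/2$. Consider an annotator with two impressions and $2L+1$ labels. For $j=1,2$, a block of $L$ labels always produces impression $j$. The remaining label, called $0$, produces each impression with probability $1/2$. Give weight $p_0$ to label $0$, and weight
\[
\frac{(L+1/2)u_j-p_0/2}{L}
\]
to each label in block $j$. These weights are non-negative for large $L$. By \eqref{eq:twostep}, $v=Tp$ equals $u_j$ on block $j$ and $\bar u$ at label $0$. Therefore
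\begin{align*}
D(T,p)&=\sum_{j=1}^2\frac{p_0-u_j}{2}\,\phi(u_j)+(\bar u-p_0)\,\phi(\bar u)\\
&=\Big[g(\bar u)-\frac{g(u_1)+g(u_2)}2\Big]+p_0\Big[\frac{\phi(u_1)+\phi(u_2)}2-\phi(\bar u)\Big].
\end{align*}
Since $T\oplus I$ satisfies Assumption~\ref{ass:psd}, Lemma~\ref{lem:failure} forces $D(T,p)\ge0$. Taking $p_0=0$ shows that $g$ is midpoint concave. Letting $p_0\to\infty$ shows that $\phi$ is midpoint convex. Both functions are continuous, so (iii) follows.

For the last claim, $g$ is concave and non-negative on $(0,\infty)$, hence non-decreasing, so $\phi$ is positive. A positive convex function tending to zero is strictly decreasing. Suppose a symmetric transition matrix has $Tf=\theta f$ with $\theta<0$ and $f\ne0$. Then $\sum_kf_k=0$. For $p=\one+\eta f$ with small $\eta>0$,
\[
D(T,p)=\eta(\theta-1)\sum_kf_k\,[\phi(1+\eta\theta f_k)-\phi(1)]<0 .
\]
Thus $\Delta(K)=D(T,p)/K<0$ for $\pi=p/K$.
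\end{proof}

\subsection{Bounds on the Size of the Prediction Sets}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If the algorithm returns $[K]$ there is nothing to prove. Otherwise put $\gamma=\alpha/\beta$. Given $\htau$ and $X$, label $k$ is included with probability $(1-\gamma\phi_\star(\htau\tpi(X,k)))_+$. Since $\htau$ is independent of the test point, Theorem~\ref{thm:jitter} and the standard guarantee at level $\beta$ give
\[
\P[Y\notin\hat C(X)]\le\gamma\,\E[\phi_\star(\htau V)]\le\gamma\,\E[\phi_\star(\htau\tV)]\le\gamma\beta=\alpha .
\]

Now let $\gamma>1$, so that $\kappa-1=\gamma^2/[16(\gamma-1)]$. We claim that for all $u\ge0$ and $c\in[0,1]$,
\begin{equation}\label{eq:pointwise}
(1-\gamma\phi_\star(u))_+\le\kappa c+2(\kappa-1)\,[(1-c)u-u\phi_\star(u)] .
\end{equation}
The right side is affine in $c$, so we check the endpoints. At $c=1$ it is at least $1$, because $u\phi_\star(u)\le1/2$. At $c=0$ it equals $2(\kappa-1)u\psi\ge0$, where $\psi=1-\phi_\star(u)\le u/2$. By the arithmetic--geometric mean inequality,
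\[
1-\gamma\phi_\star(u)=\gamma\psi-(\gamma-1)\le\frac{\gamma^2\psi^2}{4(\gamma-1)}=4(\kappa-1)\psi^2\le2(\kappa-1)u\psi .
\]
This proves \eqref{eq:pointwise}.

Fix $\tau>0$ and any function $c(x,k)$ that is feasible in the definition of $\Lambda(1-\tF(\tau))$. Apply \eqref{eq:pointwise} with $u=\tau\tpi(X,k)$ and $c=c(X,k)$, sum over $k$, and take expectations. The bracket contributes
\[
\tau\Big\{\E\sum_k\tpi(X,k)[1-c(X,k)]-[1-\tF(\tau)]\Big\}\le0 .
\]
Taking the infimum over $c$ gives
\begin{equation}\label{eq:size}
\E\sum_k\big(1-\gamma\phi_\star(\tau\tpi(X,k))\big)_+\le\kappa\,\Lambda(1-\tF(\tau)).
\end{equation}
As $\tF$ is continuous, $1-\tF(\htau)\sim\mathrm{Beta}(j,n+1-j)$, which gives the size bound. The function $\Lambda$ is bounded and convex, hence continuous at $\beta$, and this gives the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We hide one frequent true class among many labels with the same noisy probability. Put
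\[
M=\frac{\alpha\beta}{2\beta-\alpha},\qquad \omega=\frac{M-\beta}{1-\beta},\qquad t_0=\frac{2(M-\beta)\,\omega}{M}.
\]
The assumptions give $\alpha<M\le3\alpha/2\le2\beta$ and $M<1$. Hence $0<t_0\le\omega<1$. Fix $t\in(t_0,1)$.

\emph{The distribution.} For $0<d<t$ and $H>1$, let $\tV_0$ take the values $d,t,1$ with probabilities $\beta-M/2$, $M/2$, $1-\beta$, omitting $d$ if its probability is zero. If $\tV_0<1$, put $U_0=\tV_0$. If $\tV_0=1$, let $U_0$ equal
\[
\lambda:=\frac{\omega}{1-(1-\omega)/H}
\]
with probability $\omega$, and $H$ otherwise. Then $\E[1/U_0\mid\tV_0]=1/\tV_0$. Put $V_0=t$ on the event $\{U_0<H\}$, which has probability $M$, and $V_0=H$ elsewhere. As $d\to0$ and $H\to\infty$,
\[
\E[U_0\mid V_0=t]=\frac{(\beta-M/2)d+Mt/2+(M-\beta)\lambda}{M}\to\frac{t+t_0}{2}<t .
\]
Fix $d$ and $H$ for which $\E[U_0\mid V_0=t]<t$, and use the construction in Theorem~\ref{thm:main}(b).

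Let the parameter $\sigma_t$ of carrier $t$ vary over $[0,t]$. By \eqref{eq:limits}, for large $N$ the noisy probability of this carrier is below that of the type-$t$ decoys when $\sigma_t=0$, and above it when $\sigma_t=t$. The difference is continuous in $\sigma_t$, so we can choose $\sigma_t$ to make them exactly equal. The carrier has true probability $M$.

\emph{Constraints on a valid method.} The probability $y_k$ that the method excludes label $k$ depends on the distribution only through $\tpi$. Exchanging the name of carrier $t$ with that of any type-$t$ decoy preserves both $\tpi$ and Assumption~\ref{ass:psd}. Validity therefore requires $My_k\le\alpha$ for each of these $\lceil NM/(2t)\rceil$ decoys.

The distribution with $T=I$ and true class probabilities $\tpi$ also produces the same data, so $\sum_k\tpi_ky_k\le\alpha$. There are $\lceil N(1-\beta)\rceil$ decoys of type $1$, each with noisy probability $(1+o(1))/N$. At most $\alpha N+o(N)$ of them are thus excluded on average. Together,
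\[
\E|\hat C|\ge N\Big(1-\beta-\alpha+\frac{M-\alpha}{2t}\Big)-o(N),
\]
where the error term does not depend on the method.

\emph{The benchmark.} The type-$1$ decoys have total noisy probability $1-\beta+o(1)$. Adding $o(N)$ decoys of type $t$ brings it to at least $1-\beta$, so $\Lambda(\beta)\le N(1-\beta)+o(N)$. Let $N\to\infty$ and then $t\downarrow t_0$. The lower bound on $\E|\hat C|/\Lambda(\beta)$ tends to
\[
1-\frac{\alpha}{1-\beta}+\frac{M(M-\alpha)}{4(M-\beta)^2}.
\]
Since $M-\alpha=\alpha(\alpha-\beta)/(2\beta-\alpha)$ and $M-\beta=2\beta(\alpha-\beta)/(2\beta-\alpha)$, the last term equals $\kappa-1$.
\end{proof}

\subsection{Black-Box Classifiers}

\begin{proof}[Proof of Theorem~\ref{thm:blackbox}]
Because $T(x)$ is constant on cells, Assumption~\ref{ass:psd} holds with $G(X)$ in place of $X$, and we make this replacement. Define
\[
R(\tau)=\E[\phi_\star(\tau\bar\pi(X,\tY))],
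\]
where the expectation is over the test point and the second sample.

\emph{Comparing clean and noisy labels.} Condition on $X=j$ and $n'_j=b$. Then $n'_{jk}\sim\mathrm{Bin}(b,\tpi(j,k))$, independently of the test labels. The conditional mean of $\phi_\star(\tau\bar\pi(j,k))$ is thus $\Phi(\tpi(j,k))$, with $\Phi$ as in Lemma~\ref{lem:bernstein}. Apply Corollary~\ref{cor:master} to $\Phi(u)$ and $u\Phi(u)$, and average over $j$ and $b$. This gives, for every $\tau>0$,
\[
\E[\phi_\star(\tau\bar\pi(X,Y))]\le R(\tau).
\]
The threshold $\htau$ depends only on the first sample. Consequently,
\begin{equation}\label{eq:bb}
\P[Y\notin\hat C(X)]\le(\alpha/\beta)\,\E[R(\htau)] .
\end{equation}

\emph{Concentration of $\hat R$.} Write $\hat R(\tau)$ as an average over the $n$ observations in the first sample. An observation with cell $j$ and noisy label $k$ contributes $\phi_\star(\tau n_{jk}/n_j)$. The ratio $n_{jk}/n_j$ is exactly $\bar\pi(j,k)$ computed from the other $n-1$ observations. Hence $\E[\hat R(\tau)]=R(\tau)$.

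A cell with count vector $a\ne0$ contributes $h(a)=\sum_ka_k\phi_\star(u_k)$ to $n\hat R(\tau)$, where $u_k=\tau a_k/a_+$ and $a_+=\sum_ka_k$. We have
\[
\frac{\partial h}{\partial a_l}=\big[\phi_\star(u_l)+u_l\phi_\star'(u_l)\big]-\sum_k\frac{a_k}{a_+}\,u_k\phi_\star'(u_k)\in[0,3/2],
\]
because the bracket equals $(1-u_l)_+$ and $0\le-u\phi_\star'(u)\le1/2$. The first observation in an empty cell contributes $\phi_\star(\tau)\in[0,1]$. So adding an observation increases the total by an amount in $[0,3/2]$, and replacing one changes $\hat R(\tau)$ by at most $3/(2n)$. The bounded differences inequality \citep{mcdiarmid1989} gives
\[
\P[\hat R(\tau)\le R(\tau)-z]\le e^{-8nz^2/9},\qquad z>0 .
\]

\emph{The threshold.} Both $R$ and $\hat R$ are continuous and decrease strictly from $1$ to $0$. Put $\beta'=\beta-n^{-1/2}$. For $0<z<1-\beta'$, define $\tau_z$ by $R(\tau_z)=\beta'+z$. If $R(\htau)>\beta'+z$, then $\htau<\tau_z$, and so $\hat R(\tau_z)<\beta'=R(\tau_z)-z$. Integrating the tail bound,
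\[
\E[R(\htau)]\le\beta'+\int_0^\infty e^{-8nz^2/9}\,dz=\beta'+\sqrt{\frac{9\pi}{32n}}\le\beta .
\]
With \eqref{eq:bb} this proves coverage.

\emph{Size.} As $n\to\infty$, the law of large numbers gives $\bar\pi\to\tpi$ on every cell of positive probability, and $\hat R(\tau)\to\E[\phi_\star(\tau\tV)]$ for every $\tau$. The limit is continuous and strictly decreasing, so $\htau$ converges to the point where it equals $\beta$. Bounded convergence and \eqref{eq:size} complete the proof.
\end{proof}

\subsection{Other Contamination Models}

\begin{proof}[Proof of Corollary~\ref{cor:under}]
We may generate the data by passing $Y$ through $S(X)$ to obtain an intermediate label $Y'$, and then passing $Y'$ through $T_0$ to obtain $\tY$. The conditional distribution of $Y'$ given $X$ is $T_0^{-1}\tpi(X,\cdot)$. Let $F'$ be the distribution function of $s(X,Y')$. Theorem~\ref{thm:jitter}, applied to $(X,Y,Y')$, gives $F\ge F'$.

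The rest follows the proof of Theorem~2 in \citet{bortolotti2025}. We have $\E\hat F_0=F'$. Let $\Xi=\sup_{\tau\in[0,\infty]}\{\hat F_0(\tau)-F'(\tau)\}$. It is non-negative because $\hat F_0(\infty)=F'(\infty)=1$. If a threshold is found, then
\[
F'(\htau)\ge1-\alpha+\delta-\Xi .
\]
Otherwise $\htau=\infty$, and the same inequality holds because $\delta\le\alpha$. Hence $\E[F(\htau)]\ge1-\alpha+\delta-\delta^*\ge1-\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asym}]
Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent and uniform on $(0,1)$.

\emph{Existence.} Let $\epsilon<1/e$. A suitable $\theta$ exists because $(1-\theta)^{1/\theta}\to1/e$ as $\theta\downarrow0$. We claim that for all $a,b>0$,
\begin{equation}\label{eq:quadrature}
(b-a)\,[a+\epsilon(b-a)]^{-\theta}\ge\int_a^bu^{-\theta}\,du .
\end{equation}
Power means of negative order are superadditive, by the reverse Minkowski inequality \citep{hardy1952}. For $b>a$ this gives
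\[
\big(\E[(a+(b-a)\xi)^{-\theta}]\big)^{-1/\theta}\ge a+(b-a)(1-\theta)^{1/\theta}\ge a+\epsilon(b-a),
\]
which is \eqref{eq:quadrature}. For $b<a$, the point $a+\epsilon(b-a)$ lies above the midpoint of $[b,a]$. By monotonicity and convexity, the value of $u^{-\theta}$ there is at most its average over $[b,a]$. Multiplying by $b-a<0$ gives \eqref{eq:quadrature} again.

Fix $x$ and $\tau>0$, and write $T(x)=(1-\epsilon)I+\epsilon P$ with $P$ doubly stochastic. Put $p=\one+\tau\pi(x,\cdot)$ and $q=Pp$, so that $p+\epsilon(q-p)=\one+\tau\tpi(x,\cdot)$. By \eqref{eq:quadrature},
\begin{align*}
\tau\sum_k[\tpi(x,k)-\pi(x,k)]\,\phi(\tau\tpi(x,k))
&=\epsilon\sum_k(q_k-p_k)\,[p_k+\epsilon(q_k-p_k)]^{-\theta}\\
&\ge\frac{\epsilon}{1-\theta}\sum_k\big(q_k^{1-\theta}-p_k^{1-\theta}\big).
\end{align*}
The last sum is non-negative because $u^{1-\theta}$ is concave and $P$ is doubly stochastic. Thus $\Delta\ge0$, and \eqref{eq:standard} gives coverage.

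\emph{Non-existence.} The classes $\mathcal{T}_\epsilon$ increase with $\epsilon$, so it suffices to treat $\epsilon=1/e$. Suppose a valid jitter exists. By Lemma~\ref{lem:failure}, $D(T,p)\ge0$ whenever $T\in\mathcal{T}_\epsilon$, $p\ge0$ and $Tp>0$.

Fix $b>0$ and take labels $0,\dots,L$ with $p_j=jb/L$. Let $T=(1-\epsilon)I+\epsilon P$, where $P$ is the cyclic shift with $(Pp)_0=p_L$ and $(Pp)_j=p_{j-1}$ for $j\ge1$. Then
\[
0\le\frac{D(T,p)}{\epsilon b}=\phi(\epsilon b)-\frac1L\sum_{j=1}^L\phi\Big(\frac{(j-\epsilon)b}{L}\Big)\longrightarrow\phi(\epsilon b)-\E[\phi(\xi b)]
\]
as $L\to\infty$. Setting $b=ey$ gives $\phi(y)\ge\E[\phi(e\xi y)]$ for all $y>0$. By iteration,
\[
\phi(y)\ge\E\Big[\phi\Big(y\exp\sum_{i=1}^J(1+\log\xi_i)\Big)\Big]\qquad\text{for all }J\ge1.
\]
The variables $1+\log\xi_i$ have mean zero and variance one. Since $\phi(0+)=1$ and $\phi(\infty)=0$, the central limit theorem shows that the right side tends to $1/2$. So $\phi(y)\ge1/2$ for every $y$, which contradicts $\phi(\infty)=0$.
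\end{proof}

\end{document}
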